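# Critical Bandwidth and Minimax Exponents for Kernel Causal Inference with Gaussian Latent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Bates and Shah (2026) identify causal effects under a categorical unobserved confounder when the class-specific outcome regressions satisfy an injectivity condition. They leave estimation by kernel ridge regression open. We determine how far this program can go when the latent classes are Gaussian, the regressions lie in the Hilbert space of a Gaussian kernel with bandwidth $\ell$, and the noise is only required to have bounded variance.

For two classes that confound the target treatment, the average treatment effect is identified if and only if $\ell\ge\ell_*$, where $2/\ell_*^2$ is the spectral distance between their precision matrices. When $\ell_*$ is finite, the minimax exponent is positive above it and vanishes as $\exp\{-(\pi^2/4+o(1))/\sqrt{\ell/\ell_*-1}\}$. For any number of spherical classes with distinct variances, we find the exponent above the threshold exactly: it is half of a planar harmonic measure. With proxies, this formula also requires a common treatment slope and an overlap condition. Kernel ridge regression with estimated posteriors is minimax up to logarithms. A three-class example shows that identification can fail although every pair of classes is above its threshold.

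## 1 Introduction

When a hidden class $U$ drives both treatment and outcome, causal inference involves two unmixing problems. One must first learn the classes from the treatments and proxies, collected in a vector $X$. One must then split the observed regression
$$\mathbb E[Y\mid X=x]=\sum_{u=1}^K P(U=u\mid X=x)\,g_u(x)$$
into the class-specific regressions $g_u$.

Saha, Bates and Shah (2026), henceforth SBS, solve the first problem by tensor decomposition. They solve the second for finite-dimensional outcome models and obtain a polynomial rate for the average treatment effect (ATE). Every proxy may affect both treatment and outcome.

Their nonparametric extension assumes that the map from $(g_u)$ to the observed regression is injective on the chosen function class (their Assumption 5.2). They verify this in one example, with two Gaussian classes and additive regressions that are polynomial in the treatment. They propose kernel ridge regression as future work. This leaves two questions.

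> **Identification.** Does the injectivity condition hold for the function spaces of standard kernels?

> **Estimation.** When it holds, what is the best possible rate for the ATE, and does kernel ridge regression attain it?

We study both questions for Gaussian classes. Matérn and Laplace kernels always fail, so we concentrate on the Gaussian kernel.

The main idea is geometric. After a Laplace transform in the *square* of a coordinate, each class occupies a disc of radius $\ell^{-2}$ in the complex plane, whose position is set by the precision of the class. Overlapping discs allow two regressions to cancel. Disjoint discs can be separated, but only by analytic continuation through the gap between them.

**Contributions.** In the multi-proxy and multi-treatment settings, with classes that confound the target treatment, we prove the following.

1. For any two Gaussian classes there is an explicit critical bandwidth for identification (Theorem 3.1). In the worked example of SBS it does not depend on how informative the proxies are.
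2. For three classes and three treatments, checking all pairs of classes is not enough (Proposition 3.3).
3. For every Gaussian design, kernel ridge regression with estimated posteriors is minimax up to a power of $\log n$ (Theorem 4.1).
4. For the spherical designs of Section 5.1, with any number of classes, the minimax exponent is half of a harmonic measure (Theorem 5.1). In one example, a bandwidth ten percent above critical gives an exponent below $0.001$. It would be $1/2$ if $U$ were observed.
5. For any two Gaussian classes with different covariances, the exponent vanishes to infinite order at the critical bandwidth, and we find the sharp constant (Theorem 5.3).

**Related work.**

*Unobserved confounding.* Wang and Blei (2019) proposed using multiple treatments. D'Amour (2019) showed that this does not identify unrestricted outcome models. Identification can be restored by parametric assumptions (Kong et al., 2022), by null treatments or auxiliary variables (Miao et al., 2023), or by proxies with exclusion restrictions (Miao et al., 2018; Guo et al., 2025). The kernel estimators of Mastouri et al. (2021) belong to the last group. Sood and Shah (2026) survey the mixture approach. Our outcome model has no exclusion or additivity restriction. We know of no earlier bandwidth threshold or minimax rate for it.

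*Mixtures of regressions.* Huang et al. (2013) and Ho et al. (2022) assume Gaussian outcome noise, so that the shape of the outcome distribution helps separate the classes. Like SBS, we model only the conditional mean.

*Optimal recovery.* The reduction to a modulus of continuity follows Donoho (1994). Our ridge analysis uses the exchangeability argument of Mourtada and Rosasco (2022). Power laws for noisy analytic continuation are studied by Grabovsky and Hovsepyan (2020) and Trefethen (2020). Critical values of a potential also govern polynomial approximation on disconnected sets (Fuchs, 1978). Our contribution is to reduce the causal problem, from above and from below, to a planar problem of this kind.

**Organization.** Section 2 collects known results. Section 3 treats identification, Section 4 gives the estimator, and Section 5 gives the exponents. Section 6 concludes. The remaining proofs are in the Appendix.

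## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\mathbb D(c,r)$ for an open disc in $\mathbb C$. For a matrix, $\|\cdot\|$ is the spectral norm.

### 2.1 The Gaussian kernel

Put $\rho=\ell^{-2}$ and $k_x(x')=\exp(-\rho|x-x'|^2/2)$ on $\mathbb R^D$. The reproducing kernel Hilbert space $\mathcal H_\ell$ is dense in the continuous functions on any compact set. Its complexification consists of the entire functions with
$$\|h\|^2=(\rho/\pi)^D\iint|h(x+iy)|^2e^{-2\rho|y|^2}\,dx\,dy<\infty .$$
The functions $(\rho^{|j|}/j!)^{1/2}x^jk_0(x)$, indexed by multi-indices $j$, form an orthonormal basis (Steinwart et al., 2006). The reproducing property and the norm formula give two facts.

**(F1)** We have $|h(x+iy)|\le\|h\|e^{\rho|y|^2}$. On $\mathbb R^D$, each derivative of $h$ is bounded by a constant times $\|h\|$, and $h$ vanishes at infinity.

**(F2)** If $q$ is a complex quadratic polynomial whose Hessian has norm less than $\rho$, then $\|k_xe^q\|<\infty$. This norm is bounded over compact sets of such $q$.

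### 2.2 Three results from complex analysis

**Theorem 2.1** (Hardy, 1933; see Sitaram and Sundari, 1997). *Let $r>0$. If an entire function satisfies $|H(t)|\le Ce^{r|t|^2}$ on $\mathbb C$ and $|H(t)|\le Ce^{-rt^2}$ on $\mathbb R$, then $H$ is a constant multiple of $e^{-rt^2}$.*

**Theorem 2.2** (Borel and Pólya; see Boas, 1954, Chapter 5). *Let $E$ be entire with $|E(\zeta)|\le M\exp(-c\operatorname{Re}\zeta+r|\zeta|)$, where $c$ is real. The function $B(b)=\int_0^\infty E(\zeta)e^{b\zeta}d\zeta$, defined for $\operatorname{Re}b<c-r$, continues holomorphically to $|b-c|>r$. There $|B(b)|\le M/(|b-c|-r)$. For any cycle winding once around $\overline{\mathbb D}(c,r)$,*
$$E(\zeta)=-\frac1{2\pi i}\oint B(b)e^{-b\zeta}\,db .$$

Consider a domain bounded by finitely many lines and circular arcs. The *harmonic measure* $\omega$ of a union of boundary arcs is the bounded harmonic function with boundary value $1$ on those arcs and $0$ elsewhere.

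**Theorem 2.3** (Two constants; see Ransford, 1995). *Let $B$ be bounded, holomorphic and continuous up to the boundary. If $|B|\le M_1$ on the chosen arcs and $|B|\le M_0$ on the rest of the boundary, then $|B|\le M_1^{\omega}M_0^{1-\omega}$.*

## 3 Causal Inference Framework with Kernel Outcome Models

**Assumption 3.1** (Gaussian design). The class $U\in\{1,\dots,K\}$ has probabilities $\pi_u>0$. Given $U=u$, the vector $X\in\mathbb R^D$ has a Gaussian density $p_u$ with precision matrix $\Lambda_u$. The $p_u$ are distinct.

The law of $X$ determines the design up to labels (Yakowitz and Spragins, 1968). Put $p=\sum_u\pi_up_u$ and $w_u=\pi_up_u/p$.

**Assumption 3.2** (Outcome model). We have $\mathbb E[Y\mid X,U=u]=g_u(X)$ with $g_u\in\mathcal H_\ell$ and $\|g\|^2:=\sum_u\|g_u\|^2\le1$. Also, $\operatorname{Var}(Y\mid X,U)\le2$.

For a fixed design, call this model $\mathcal M_\ell$. Note that $\ell$ is an assumption about the true regressions. The observed regression is $m_g=\sum_uw_ug_u$, and we write $\|m\|_p^2=\int|m|^2p$.

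Fix a target treatment $a$. As in SBS, adjustment for the confounder and the proxies gives the ATE
$$\tau(g)=\mathbb E^{do(A=a)}[Y]=\sum_u\pi_u\int g_u\,d\nu_u .$$
The measures $\nu_u$ depend on the setting.

- **Multi-treatment.** Here $X=A$, and $\nu_u$ is the point mass at $a$.
- **Multi-proxy.** Here $X=(A,Z)$ and $p_u(a,z)=f_u(z)e_u(a,z)$, with proxy density $f_u$ and treatment density $e_u$. The measure $\nu_u$ is the law of $(a,Z)$ for $Z\sim f_u$.

We say that classes $u$ and $j$ *confound $a$* if $\nu_u/p_u\ne\nu_j/p_j$. This means $p_u(a)\ne p_j(a)$ in the first setting and $e_u(a,\cdot)\not\equiv e_j(a,\cdot)$ in the second. If no pair confounds $a$, then $U$ can be ignored.

### 3.1 Identification with two classes

**Theorem 3.1.** *Let $K=2$, and define $\ell_*\in(0,\infty]$ by*
$$\ell_*^2=\frac{2}{\|\Lambda_1-\Lambda_2\|}.$$

*(i) If $\ell\ge\ell_*$, then $g\mapsto m_g$ is injective on $\mathcal H_\ell^2$. Hence the ATE is identified, and the conditional effects $g_u$ are identified up to labels.*

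*(ii) If $\ell<\ell_*$ and the classes confound $a$, then two members of $\mathcal M_\ell$ have the same law of $(X,Y)$ and different ATEs. This also holds for any $K$ if some pair of classes meets these conditions.*

*Proof.* **Step 1: injectivity.** Let $\ell\ge\ell_*$ and $m_h=0$. After relabelling, some unit vector $v$ satisfies $v^\top(\Lambda_2-\Lambda_1)v=2/\ell_*^2\ge2\rho$. Fix $x$ and put
$$H(t)=h_1(x+tv)\,h_1(x-tv).$$
By (F1), $|H(t)|\le Ce^{2\rho|t|^2}$ on $\mathbb C$. Now substitute $h_1=-\pi_2p_2h_2/(\pi_1p_1)$. The terms linear in $t$ cancel in the exponent, so for real $t$,
$$H(t)=C'e^{-2t^2/\ell_*^2}\,h_2(x+tv)\,h_2(x-tv)=o(e^{-2\rho t^2}).$$
Theorem 2.1 forces $H=0$. Thus $h_1(x)^2=0$ for every $x$, and $h=0$.

**Step 2: a null direction.** Let $\ell<\ell_*$. For $x\in\mathbb R^D$, put
$$h_1=\pi_1^{-1}k_x\sqrt{p_2/p_1},\qquad h_2=-\pi_2^{-1}k_x\sqrt{p_1/p_2},$$
and set any other components to zero. The Hessian of $\frac12\log(p_2/p_1)$ has norm $\ell_*^{-2}<\rho$. Hence $h\in\mathcal H_\ell^K$ by (F2), and clearly $m_h=0$.

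**Step 3: the direction changes the ATE.** We have $\tau(h)=\int k_x\,d\sigma$, where $\sigma=\sqrt{p_1p_2}\,(\nu_1/p_1-\nu_2/p_2)\ne0$. Whenever $\ell\le\ell_*$, the functions $k_0(p_2/p_1)^{\pm1/2}$ grow at most exponentially. The nonzero measure $k_0\sigma$ then has an everywhere finite Laplace transform, which cannot vanish identically. Since $k_x(x')=k_0(x)k_0(x')e^{\rho x^\top x'}$, we conclude that
$$\text{for each }\ell\le\ell_*,\qquad \int k_x\,d\sigma\ne0\ \text{ for some }x. \tag{1}$$

**Step 4: equal observed laws.** For $\|h\|\le1$ we have $|h_u|\le1$. Define $P_h\in\mathcal M_\ell$ by $Y=S+N$. Here $S\in\{-1,1\}$ has conditional mean $h_U(X)$, and $N$ is an independent standard normal. The law of $(X,Y)$ under $P_h$ depends on $h$ only through $m_h$. After rescaling the direction from Steps 2 and 3, the pair $P_0,P_h$ proves (ii). ∎

**Remark 3.2.** Matérn and Laplace spaces contain every smooth compactly supported function $F$. The direction $h=(F/(\pi_1p_1),-F/(\pi_2p_2))$ then changes the ATE for a suitable $F$, so these spaces fail at every bandwidth. This is the familiar failure of unrestricted outcome models.

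### 3.2 Two concrete examples

The worked example of SBS (their Section 3.1) has $Z\mid U=u\sim N(\mu_u,\sigma^2I_3)$ and $A\mid Z,U=u\sim N(\alpha_{u,0}+s_u^\top Z,\sigma_A^2)$. With $v_u=(1,-s_u)$, we get $\Lambda_1-\Lambda_2=\sigma_A^{-2}(v_1v_1^\top-v_2v_2^\top)$. Therefore
$$\ell_*^2=\frac{4\sigma_A^2}{\big||s_1|^2-|s_2|^2\big|+|s_1-s_2|\sqrt{4+|s_1+s_2|^2}}.$$
Neither the proxy means nor the proxy noise appears. If the treatment models differ only in their intercepts, no bandwidth identifies the ATE at a confounded treatment, however well the proxies separate the classes.

The second example adapts Kallin's (1965) construction of three disjoint polydiscs whose union is not polynomially convex.

**Proposition 3.3.** *Consider three scalar treatments, three classes with arbitrary means and weights, $\ell=1$, and*
$$\Lambda_1=\operatorname{diag}(2,1.08,3.14),\quad\Lambda_2=\operatorname{diag}(3.14,2,1.08),\quad\Lambda_3=\operatorname{diag}(1.08,3.14,2).$$
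*Every pair of classes has $\ell_*<\ell$. Nevertheless, the ATE is not identified in $\mathcal M_\ell$ at any $a$ with $p_1(a)\ne p_3(a)$.*

## 4 Kernel-ridge-based causal estimation

We observe $n$ independent copies $(X_i,Y_i)$. The values of $K$ and $\ell$ are known.

**Step 1: Mixture learning.** Using only the $X_i$, estimate the design parameters with error $O_P(n^{-1/2})$ up to labels. One choice is maximum likelihood over a compact parameter set with the truth in its interior. Form $\hat\pi_u$, $\hat w_u$ and $\hat\nu_u$.

**Step 2: Outcome regression.** Compute
$$\hat g=\arg\min_{g\in\mathcal H_\ell^K}\ \sum_{i=1}^n\Big(Y_i-\sum_u\hat w_u(X_i)g_u(X_i)\Big)^2+\|g\|^2 .$$
This is kernel ridge regression with kernel $k_x(x')\sum_u\hat w_u(x)\hat w_u(x')$.

**Step 3: Causal effect.** Return $\hat\tau=\sum_u\hat\pi_u\int\hat g_u\,d\hat\nu_u$.

The error is governed by the modulus
$$\delta(\epsilon)=\sup\{\tau(h):\ \|h\|^2+\epsilon^{-2}\|m_h\|_p^2\le1\},\qquad0<\epsilon\le1 .$$
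The choice $h=\epsilon(k_0,0,\dots,0)/\sqrt2$ shows that $\delta(\epsilon)\ge c\epsilon$.

**Theorem 4.1.** *Fix any Gaussian design and any bandwidth.*

*(i) Uniformly over $\mathcal M_\ell$, we have $\hat\tau-\tau=O_P\big((\log n)^D\delta(n^{-1/2})\big)$.*

*(ii) Every estimator, even one that knows the design, has error at least $\delta(n^{-1/2})/3$ with probability at least $1/4$ under some member of $\mathcal M_\ell$.*

## 5 Minimax exponents for the ATE

Let $\gamma(\ell)$ be the supremum of those $\gamma\ge0$ for which some estimator has error $O_P(n^{-\gamma})$ uniformly over $\mathcal M_\ell$. By Theorem 4.1,
$$\delta(\epsilon)\le C\epsilon^\kappa\ \Longrightarrow\ \gamma(\ell)\ge\kappa/2,\qquad\delta(\epsilon)\ge c\epsilon^\kappa\ \Longrightarrow\ \gamma(\ell)\le\kappa/2. \tag{2}$$

### 5.1 The exact exponent for spherical classes

Let $K\ge2$, $d\ge3$ and $0<\lambda_1<\dots<\lambda_K$. A design is *spherical* if it has one of the following forms.

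- **Multi-treatment.** $A\mid U=u\sim N(\mu_u,\lambda_u^{-1}I_d)$.
- **Multi-proxy.** $Z\mid U=u\sim N(\mu_u,\lambda_u^{-1}I_d)$ and $A\mid Z,U=u\sim N(\alpha_{u,0}+\alpha^\top Z,\sigma_A^2)$, with $|\alpha|^2<\lambda_1\sigma_A^2$.

The last inequality is an overlap condition: it makes $1/e_u(a,Z)$ integrable. The coordinates satisfy the conditional independence and linear independence assumptions of SBS.

Put $c_u=\lambda_u+\rho$. When all gaps $\lambda_{u+1}-\lambda_u$ exceed $2\rho$, the discs $\overline{\mathbb D}(c_u,\rho)$ are disjoint. Define
$$\Omega=\{\operatorname{Re}b>\lambda_1/2\}\setminus\bigcup_u\overline{\mathbb D}(c_u,\rho),\qquad\Gamma=\min_{1\le u<K}\ \max_{b\in[c_u,c_{u+1}]}\omega(b). \tag{3}$$
Here $\omega$ is the harmonic measure of the line $\operatorname{Re}b=\lambda_1/2$ in $\Omega$, extended by zero to the discs. Thus $\omega(b)$ is the probability that planar Brownian motion from $b$ reaches the line before any disc. In particular, $0<\Gamma<1$.

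**Theorem 5.1.** *Consider a spherical design in which each pair of consecutive classes confounds $a$. Put $\ell_*^2=2/\min_u(\lambda_{u+1}-\lambda_u)$. If $\ell<\ell_*$, the ATE is not identified. If $\ell>\ell_*$, then*
$$\delta(\epsilon)=\epsilon^{\Gamma+o(1)}\qquad\text{and}\qquad\gamma(\ell)=\Gamma/2 .$$
*Thus the minimax rate is $n^{-\Gamma/2+o(1)}$, and kernel ridge regression attains it.*

The exponent does not depend on the dimension, the class means or the class weights.

**Remark 5.2.** Take three treatments and two classes with variances $1$ and $1/2$, so that $\ell_*=\sqrt2$. At $\ell=1.1\,\ell_*$, rescale (3) to have unit discs centered at $\pm1.21$. The line moves to real part $-3.42$. Lemma A.2(i) with $\varphi=2.94$ gives
$$0<\gamma(\ell)<0.001 .$$
If $U$ were observed, Lemma A.4(i) and Theorem 4.1, applied within each class, would give exponent $1/2$.

### 5.2 General designs and the approach to the threshold

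**Theorem 5.3.** *Consider a Gaussian design in either setting.*

*(i) Suppose that, for some unit vector $v$, the numbers $v^\top\Lambda_uv$ differ pairwise by more than $2/\ell^2$. Then $\gamma(\ell)>0$. In particular, this holds for all large $\ell$ if the $\Lambda_u$ are distinct.*

*(ii) Let $K=2$ and $\Lambda_1\ne\Lambda_2$, and suppose the classes confound $a$. Then $\gamma(\ell_*)=0$, $\gamma(\ell)>0$ for $\ell>\ell_*$, and*
$$\gamma(\ell)=\exp\left(-\frac{\pi^2/4+o(1)}{\sqrt{\ell/\ell_*-1}}\right)\qquad\text{as }\ell\downarrow\ell_* .$$

Part (ii) covers the worked example of SBS whenever the slopes differ. At $\ell=\ell_*$ their injectivity assumption holds, yet no estimator has a polynomial rate. That assumption alone therefore cannot yield a polynomial guarantee, even for entire outcome regressions and a known design.

## 6 Conclusion and Future Directions

For Gaussian classes with distinct covariances, the mixture approach extends to an outcome class with no additivity or exclusion restriction, and kernel ridge regression is a nearly optimal estimator. With two classes, or with spherical classes, the extension stops at an explicit bandwidth.

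We have not found the exact exponent for nonspherical designs, or the threshold for three or more general classes. Proposition 3.3 suggests that the latter is a question about polynomial convexity. Our lower bounds use the freedom in the outcome distribution, and they do not apply when its shape is prescribed.

## Appendix A: Auxiliary Lemmas

The constants $c,C>0$ may change from line to line. They never depend on $n$, $\epsilon$ or the outcome functions.

Given $0<\lambda_1<\dots<\lambda_K$ with gaps above $2\rho$, perturb (3) to
$$\Omega_\eta=\{\operatorname{Re}b>\lambda_1/2-\eta\}\setminus\bigcup_u\overline{\mathbb D}(c_u,\rho+\eta).$$
Here $\eta$ has either sign, and the discs must be disjoint and have positive radius. Define $\omega_\eta$ and $\Gamma_\eta$ as in (3), and extend $\omega_\eta$ by $1$ to the left of the line.

The function $\omega_\eta$ is subharmonic in the half-plane and superharmonic outside the discs. By the maximum principle, $1-\omega_\eta$ is at most a constant times the Green function of the half-plane with pole $c_1$. Hence $\omega_\eta\to1$ at infinity. The convergence is uniform over bounded configurations whose discs stay a fixed distance from the line.

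**Lemma A.1.** *(i) As $\eta\to0$, $\Gamma_\eta\to\Gamma$.*

*(ii) For each $u$ and $0<\kappa<\Gamma_\eta$, some cycle in $\Omega_\eta\cap\{\omega_\eta>\kappa\}$ winds once around disc $u$ and zero times around the others.*

*Proof.* (i) Schwarz reflection and interior gradient estimates show that the $\omega_\eta$ are uniformly Lipschitz for small $|\eta|$. So $\omega_\eta-\omega_0=O(|\eta|)$ on the lines and circles of both configurations. Elsewhere the difference is bounded and harmonic, so the estimate holds everywhere.

(ii) The set $V=\{\omega_\eta<\Gamma_\eta\}$ is bounded, open and symmetric about $\mathbb R$. We first show that different discs lie in different components.

Suppose a path in $V$ joins $c_u$ to $c_j$, where $u<j$. Fold it into the closed upper half-plane. Choose $b^*\in(c_u,c_{u+1})$ with $\omega_\eta(b^*)\ge\Gamma_\eta$. The path and its mirror image form a loop in $V$ that winds around $b^*$. Subharmonicity gives $\omega_\eta(b^*)<\Gamma_\eta$, a contradiction.

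Let $V_u$ be the component containing disc $u$. The set $V_u\cap\{\omega_\eta\le\kappa\}$ is compact. There is a cycle in the rest of $V_u$ with index one on this set and zero outside $V_u$ (Rudin, 1987, Theorem 13.5). ∎

**Lemma A.2** (A narrow gap). *Let $0<\theta\le1$, and let $J$ be the real segment between the discs $\overline{\mathbb D}(\pm\cosh\theta,1)$. Let $O\supset J$ be an open disc or half-plane. Let $\omega$ be the harmonic measure of $\partial O$ in $O$ minus the two discs.*

*(i) Let $\pi/2<\varphi<\pi$. If $O$ contains the box $|\operatorname{Re}s|\le\sinh\theta/\sin\varphi$, $|\operatorname{Im}s|\le\sinh\theta\tan(\varphi/2)$, then*
$$\max_J\omega\le\frac{4}{\pi\sinh(\pi\varphi/(2\theta))}.$$

*(ii) Let $O$ be a half-plane containing both discs, and extend $\omega$ by $1$ outside $O$. If $\omega\ge1/2$ on $|s|\ge M$, where $M\ge3$, then $\omega(0)\ge c_Me^{-\pi^2/(2\theta)}$. The constant $c_M>0$ depends only on $M$.*

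*Proof.* Use the bipolar coordinates
$$s(x+iy)=\sinh\theta\,\tanh\frac{x+iy}2=\sinh\theta\,\frac{\sinh x+i\sin y}{\cosh x+\cos y}.$$
This map sends the strip $|x|<\theta$ onto the exterior of the discs in the Riemann sphere. It sends the sides of the strip to the circles, and $[-\theta,\theta]$ to $J$.

(i) The rectangle $|x|\le\theta$, $|y|\le\varphi$ maps into the box, because $|\sinh x|\sin\varphi+|\cos\varphi|\le\cosh x$. On this rectangle, the maximum principle gives
$$\omega(s(x+iy))\le\sum_\pm\frac2\pi\arctan\frac{\cos(\pi x/(2\theta))}{\sinh(\pi(\varphi\pm y)/(2\theta))}.$$
Indeed, each summand is the harmonic measure of the end of a half-strip. Now set $y=0$.

(ii) The function $W(\xi)=\omega(s(i\pi+\xi))$ is nonnegative and superharmonic in the strip, with value $1$ at the poles of $s$. On the circle $|\xi|=\theta/M$ we have $|s(i\pi+\xi)|=\sinh\theta/|\tanh(\xi/2)|\ge M$, so $W\ge1/2$ there.

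The Green function $G(\xi)=\log|\cot(\pi\xi/(4\theta))|$ of the strip is at most some $C_M$ on that circle. Hence $W\ge G/(2C_M)$ outside the circle. Finally, $W(-i\pi)=\omega(0)$ and
$$G(-i\pi)=\log\coth\frac{\pi^2}{4\theta}\ge2e^{-\pi^2/(2\theta)}.\qquad∎$$

Call $\eta$ *admissible* if $0<\eta\le\min(1,\lambda_1/8)$ and the discs of $\Omega_{2\eta}$ are disjoint.

**Lemma A.3** (Separation). *Let $\eta$ be admissible, $0<\kappa<\Gamma_{2\eta}$ and $0<\epsilon\le1$. Suppose that entire functions $E_1,\dots,E_K$ satisfy*
$$|E_u(\zeta)|\le Me^{-c_u\operatorname{Re}\zeta+(\rho+\eta)|\zeta|}\quad(\zeta\in\mathbb C),\qquad\Big|\sum_uE_u(\zeta)\Big|\le M\epsilon\,e^{-(\lambda_1-\eta)\zeta/2}\quad(\zeta\ge0). \tag{4}$$
*Then $|E_u(\zeta)|\le CM\epsilon^\kappa e^{-\lambda_1\zeta/4}$ for $\zeta\ge0$, with $C$ independent of $M$.*

*Proof.* Let $B_u$ be the transform of $E_u$ from Theorem 2.2, and put $B=\sum_uB_u$. The first bound in (4) gives $|B|\le KM/\eta$ on $\overline{\Omega}_{2\eta}$. On the line $\operatorname{Re}b=\lambda_1/2-2\eta$, all the defining integrals converge, and the second bound gives $|B|\le M\epsilon/\eta$.

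By Theorem 2.3, $|B|\le CM\epsilon^\kappa$ on the cycle of Lemma A.1(ii). For $j\ne u$, the integral of $B_j(b)e^{-b\zeta}$ over this cycle is zero. Therefore $E_u(\zeta)=-\frac1{2\pi i}\oint B(b)e^{-b\zeta}db$. The claim follows because $\operatorname{Re}b\ge\lambda_1/4$ on the cycle. ∎

**Lemma A.4** (Stability). *Let $\|h\|\le1$ and $\|m_h\|_p\le\epsilon\le1$.*

*(i) For every $\kappa_0\in(0,1)$, we have $|\sum_u\pi_up_uh_u|\le C\epsilon^{\kappa_0}\sqrt p$ on $\mathbb R^D$.*

*(ii) Let $v$ be a unit vector such that the numbers $\lambda_u=v^\top\Lambda_uv$ increase with gaps above $2\rho$. For admissible $\eta$ and $0<\kappa<\Gamma_{2\eta}$,*
$$|h_u(x)|\le C\epsilon^\kappa\exp(C_0|x|^2/\eta)\qquad(x\in\mathbb R^D),$$
*where $C_0$ depends only on the design.*

*Proof.* (i) Put $G=m_h\sqrt p$, so that $\|G\|_{L^2}\le\epsilon$. Each derivative of $w_u\sqrt p$ is bounded by a polynomial times $\sqrt p$. With (F1), this gives $\|G\|_{H^j}\le C_j$ for every Sobolev norm. The Gagliardo–Nirenberg inequality yields $\|G\|_\infty\le C\epsilon^{1-D/(2j)}$. Take $j$ large.

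(ii) Fix $x$, write $\zeta=t^2/2$, and define
$$E_u(\zeta)=\frac{\pi_u}2\big[(p_uh_u)(x+tv)+(p_uh_u)(x-tv)\big].$$
The right side is even and entire in $t$, so $E_u$ is entire in $\zeta$. We have $p_u(x+tv)=p_u(x)e^{\beta_ut-\lambda_u\zeta}$ with $|\beta_u|\le C(1+|x|)$. Also,
$$(\operatorname{Im}t)^2=|\zeta|-\operatorname{Re}\zeta,\qquad|\beta_ut|\le\eta|\zeta|+\beta_u^2/(2\eta). \tag{5}$$
Thus (F1) and part (i) give (4), with $\epsilon^{\kappa_0}$ in place of $\epsilon$ and $M=C\exp(C_0|x|^2/\eta)$.

Choose $\kappa_0$ with $\kappa/\kappa_0<\Gamma_{2\eta}$. Lemma A.3 at $\zeta=0$ gives $\pi_up_u(x)|h_u(x)|\le CM\epsilon^\kappa$. Divide by $\pi_up_u(x)$ and enlarge $C_0$. ∎

The lower bounds come from a dual argument.

**Lemma A.5** (Duality). *Let $O$ be an open disc or half-plane. Let $D_1,\dots,D_K$ be open discs with increasing real centers and disjoint closures. Suppose that functions $(F_b)_{b\in O}$ on $\mathbb R^D$ satisfy the following.*

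*(a) The map $b\mapsto F_b/p$ is bounded and holomorphic into $L^2(p)$.*

*(b) For each $j$, the norm $\|F_b/p_j\|$ is bounded over $b\in D_j\cap O$.*

*(c) The functions $T_j(b)=\int(F_b/p_j)\,d\nu_j$ are bounded and holomorphic on $O$. Their differences are annihilated by a monic linear differential operator $\mathcal L$ with bounded holomorphic coefficients.*

*Move the boundaries of $O$ and of each $D_j$ inward by positive distances, obtaining $O'$ and $D_j'$. Let $\omega'$ be the harmonic measure of $\partial O'$ in $O'\setminus\bigcup_j\overline{D_j'}$. Suppose that $T_u\not\equiv T_{u+1}$ and that the closed real segment $J$ between $D_u'$ and $D_{u+1}'$ lies in $O'$. Then*
$$\delta(\epsilon)\ge c\,\epsilon^{\max_J\omega'} .$$

*Proof.* Write $\delta=\delta(\epsilon)$. By Riesz representation, there is $h^*$ such that
$$\tau(h)=\langle h,h^*\rangle+\epsilon^{-2}\int m_hm_{h^*}p,\qquad\|h^*\|^2+\epsilon^{-2}\|m_{h^*}\|_p^2=\delta^2 .$$
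The first identity extends linearly to complex $h$. Put $P(b)=\epsilon^{-2}\int F_bm_{h^*}\,dx$. By (a), $P$ is holomorphic and $|P|\le C\delta/\epsilon$ on $O$.

For $b\in D_j\cap O$, let $h$ have $j$th component $F_b/(\pi_jp_j)$ and all others zero. Then $m_h=F_b/p$ and $\tau(h)=T_j(b)$. By (b),
$$|P-T_j|\le C\delta\quad\text{on }D_j\cap O. \tag{6}$$

Put $R=P-T_u$. Since $\delta\ge c\epsilon$, we have $|R|\le C\delta/\epsilon$ on $O$. By (c), $\mathcal LR=\mathcal L(P-T_j)$ for every $j$. Cauchy's estimates therefore give $|\mathcal LR|\le C\delta/\epsilon$ on $\overline{O'}$, and $|\mathcal LR|\le C\delta$ on each $\overline{D_j'}\cap\overline{O'}$. By Theorem 2.3,
$$|\mathcal LR|\le C\delta\,\epsilon^{-\max_J\omega'}\quad\text{on }J.$$

Let $q$ be the order of $\mathcal L$, and consider the vector $(R,R',\dots,R^{(q-1)})$. At the left end of $J$ it is $O(\delta)$, by (6) and Cauchy's estimates. Grönwall's inequality then shows that it is $O(\delta\epsilon^{-\max_J\omega'})$ at the right end.

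By (6) again, its value at the right end is within $O(\delta)$ of the corresponding vector for $T_{u+1}-T_u$. That vector does not depend on $\epsilon$. It is nonzero, because $T_{u+1}-T_u$ is a nonzero solution of $\mathcal Ly=0$. Hence $c\le\delta\epsilon^{-\max_J\omega'}$. ∎

## Appendix B: Omitted Proofs

### Proof of Proposition 3.3

Each pairwise difference of the precision matrices has norm $2.06>2$, which proves the first claim.

Put $z_1(t)=t$, $z_2(t)=1/(1-t)$ and $z_3(t)=1-1/t$. With indices modulo $3$, these satisfy $z_{u+1}=1/(1-z_u)$ and $z_{u+2}=1-1/z_u$. The sets $\{|z_u|\ge4\}$ are disjoint discs in the Riemann sphere, around $\infty$, $1$ and $0$ respectively. Let $C_u$ be their positively oriented boundaries. Define
$$F_u(x)=\frac1{2\pi i}\oint_{C_u}\exp\Big(-\frac12\sum_{j=1}^3\big(3+z_j(t)/5\big)(x_j-a_j)^2\Big)\frac{dt}t .$$
Cauchy's theorem on the complement of the three discs gives $F_1+F_2+F_3=0$. At $x=a$, the three values are $-1$, $0$ and $1$.

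Divided by $p_u(x)$, the exponential has the form $k_ae^q$, where $-q$ has diagonal Hessian with entries $z_j/5+2-(\Lambda_u)_{jj}$. On $C_u$ we have $|z_u|=4$, $|z_{u+1}|\le1/3$ and $|z_{u+2}-1|=1/4$. The entries therefore have moduli at most
$$0.8,\qquad0.92+1/15,\qquad0.94+0.05 .$$
All three are below $\rho=1$. By (F2) and Minkowski's inequality, $h_u=\operatorname{Re}F_u/(\pi_up_u)$ lies in $\mathcal H_1$. Now $m_h=0$ and $\tau(h)=1/p_3(a)-1/p_1(a)\ne0$. Step 4 in the proof of Theorem 3.1 completes the argument. ∎

### Proof of Theorem 4.1

**Step 1: features.** Let $\Phi_i=(w_u(X_i)k_{X_i})_u\in\mathcal H_\ell^K$, so that $\|\Phi_i\|\le1$. Put
$$S_n=I+\sum_{i\le n}\Phi_i\otimes\Phi_i,\qquad d_n=\sum_{i\le n}\langle\Phi_i,S_n^{-1}\Phi_i\rangle .$$
Define $\hat\Phi_i$, $\hat S_n$ and $\hat d_n$ in the same way from $\hat w$. Near the truth, the parameter gradient of $w_u(x)$ is $O(1+|x|^2)$. Hence $\Delta^2:=\sum_i\|\hat\Phi_i-\Phi_i\|^2=O_P(1)$.

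**Step 2: effective dimension.** Let $\Pi$ project each component onto the basis functions of degree below $N$. Its rank is at most $KN^D$. We have $d_n=\sum_j\sigma_j/(1+\sigma_j)$, where the $\sigma_j$ are the eigenvalues of $S_n-I$. Ky Fan's principle gives
$$d_n\le KN^D+\sum_i\|(I-\Pi)\Phi_i\|^2 .$$
By the basis formula, the $i$th summand is at most the probability that a Poisson variable with mean $\rho|X_i|^2$ is at least $N$. This is at most $(1+t)^{-N}e^{t\rho|X_i|^2}$ for any $t>0$. The same bounds hold for $\hat d_n$. Take $t$ small and $N$ a large multiple of $\log n$. Then $\mathbb Ed_n$ and $\mathbb E\hat d_n$ are $O((\log n)^D)$.

**Step 3: empirical error.** Put $h=\hat g-g$, $\xi_i=Y_i-m_g(X_i)$ and $r_i=\langle\Phi_i-\hat\Phi_i,g\rangle$. The normal equations give $\hat S_nh=\sum_i\hat\Phi_i(\xi_i+r_i)-g$. Hence
$$\|\hat S_n^{1/2}h\|\le\Big\|\hat S_n^{-1/2}\sum_i\hat\Phi_i\xi_i\Big\|+\Delta+1 .$$
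Given the $X_i$, the $\xi_i$ are independent and centered with variance at most $3$. So the first term has conditional second moment at most $3\hat d_n$. By the triangle inequality,
$$\|h\|\le\|S_n^{1/2}h\|\le(1+\Delta)\|\hat S_n^{1/2}h\|=O_P\big((\log n)^{D/2}\big).$$

**Step 4: population error.** For an independent copy $X_{n+1}$, Cauchy–Schwarz gives
$$\|m_h\|_p^2\le\|S_n^{1/2}h\|^2\ \mathbb E\big[\langle\Phi_{n+1},S_n^{-1}\Phi_{n+1}\rangle\mid X_1,\dots,X_n\big].$$
Since $S_{n+1}\preceq2S_n$, exchangeability bounds the mean of the last factor by $2\mathbb Ed_{n+1}/(n+1)$. Thus $\|h\|^2+n\|m_h\|_p^2=O_P((\log n)^{2D})$, and so $\tau(h)=O_P((\log n)^D\delta(n^{-1/2}))$.

The measures $\hat\pi_u\hat\nu_u$ have total variation error $O_P(n^{-1/2})$. Using them adds an error $O_P(n^{-1/2}\|\hat g\|)$, which is absorbed because $\delta(\epsilon)\ge c\epsilon$. All bounds are uniform over $\mathcal M_\ell$. This proves (i).

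**Step 5: lower bound.** Let $h$ be the maximizer defining $\delta(n^{-1/2})$, divided by $\sqrt2$. Take $P_h$ and $P_0$ from the proof of Theorem 3.1. The $\chi^2$ divergence between their laws of $(X,S)$ is $\|m_h\|_p^2\le1/(2n)$. The laws of the observed samples are therefore within total variation $\frac12\sqrt{e^{1/2}-1}<\frac12$. Their ATEs differ by $\delta(n^{-1/2})/\sqrt2$. Le Cam's two-point bound gives (ii). ∎

### Proof of Theorem 5.1

The case $\ell<\ell_*$ follows from Theorem 3.1(ii). Let $\ell>\ell_*$. By (2) and Lemma A.1(i), it suffices to prove, for small $\eta>0$ and all $0<\kappa<\Gamma_{2\eta}$, that
$$c\,\epsilon^{\Gamma_{-\eta}}\le\delta(\epsilon)\le C\epsilon^\kappa .$$

**Step 1: upper bound, multi-treatment.** Apply Lemma A.4(ii) at $x=a$, with any unit vector $v$.

**Step 2: upper bound, multi-proxy.** Let $\|h\|\le1$ and $\|m_h\|_p\le\epsilon$, and fix $u$. Choose a unit vector $v_0$ with $\alpha=|\alpha|v_0$. Let $v$ be uniform on the unit sphere of $v_0^\perp$. For each $j$, define
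$$E_j(t^2/2)=\mathbb E_v\int_{\mathbb R}\frac{\pi_jp_jh_j}{e_u}(a,\,rv_0+tv)\,dr .$$
The treatment densities in this integral do not depend on $t$, and $e_j/e_u\le Ce^{C|r|}$. With $\zeta=t^2/2$, the integrand has modulus at most
$$C\exp\big(-\lambda_jr^2/2+C|r|\big)\exp\big(-\lambda_j\operatorname{Re}\zeta+C|t|+\rho(\operatorname{Im}t)^2\big).$$
The average is even in $t$, so $E_j$ is entire. By (5), it satisfies the first bound in (4) with a constant $M$.

For real $t$, Lemma A.4(i) bounds the sum of the integrands by
$$C\epsilon^{\kappa_0}\frac{\sqrt p}{e_u}\le C\epsilon^{\kappa_0}\exp\Big(-\Big(\lambda_1-\frac{|\alpha|^2}{\sigma_A^2}\Big)\frac{r^2}4+C|r|-\frac{\lambda_1\zeta}2+C|t|\Big).$$
The overlap condition makes this integrable in $r$. So the second bound in (4) holds with $\epsilon^{\kappa_0}$ in place of $\epsilon$. Take $\kappa_0$ close to $1$. Polar coordinates in $v_0^\perp$ and Lemma A.3 give
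$$\Big|\pi_u\int h_u\,d\nu_u\Big|=C\,\Big|\int_0^\infty E_u(t^2/2)\,t^{d-2}\,dt\Big|\le C\epsilon^\kappa .$$
Sum over $u$.

**Step 3: lower bound, multi-treatment.** We apply Lemma A.5 with $O=\{\operatorname{Re}b>(\lambda_1+\eta)/2\}$ and $D_j=\mathbb D(c_j,\rho-\eta/2)$. Moving each boundary inward by $\eta/2$ produces $\Omega_{-\eta}$. Let $u$ attain the minimum defining $\Gamma_{-\eta}$.

Take $F_b(x)=e^{-b|x-a|^2/2}$. On $O$, the functions $|F_b|^2/p$ are dominated by the integrable function $e^{-(\lambda_1+\eta)|x-a|^2/2}/(\pi_1p_1)$. This gives (a). Next, $F_b/p_j=k_ae^q$, where the Hessian of $q$ has norm $|b-c_j|$. So (F2) gives (b). Finally, $T_j=1/p_j(a)$ is constant. Hence (c) holds with $\mathcal L=\partial_b$, and $T_u\ne T_{u+1}$ because the classes confound $a$.

**Step 4: lower bound, multi-proxy.** Keep the same domains and the same $u$. Choose $z_0$ with $e_u(a,z_0)\ne e_{u+1}(a,z_0)$, and take
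$$F_b(a',z)=\exp\Big(-\frac{\rho a'^2}2-\frac{(a'-\alpha^\top z)^2}{2\sigma_A^2}-\frac{b|z-z_0|^2}2\Big).$$
Conditions (a) and (b) follow as in Step 3: the functions $|F_b|^2/p_1$ are dominated by a Gaussian, and the Hessian norm is again $|b-c_j|$.

We have $F_b(a,z)/e_j(a,z)=e^{L_j(z)}e^{-b|z-z_0|^2/2}$ with $L_j$ affine, and $L_u(z_0)\ne L_{u+1}(z_0)$. Thus
$$T_j(b)=e^{L_j(z_0)}(2\pi/b)^{d/2}e^{q_j/b},\qquad q_j=|\nabla L_j|^2/2 .$$
These functions are bounded and holomorphic on $O$. Their ratios as $b\to\infty$ show that $T_u\not\equiv T_{u+1}$. All of them are annihilated by
$$\mathcal L=b^{-2K}\prod_{j=1}^K\Big(b^2\partial_b+\frac d2\,b+q_j\Big),$$
because the factors commute and the $j$th annihilates $T_j$. This operator is monic. Its coefficients are polynomials in $1/b$, hence bounded on $O$. Lemma A.5 completes the proof. ∎

### Proof of Theorem 5.3

**Step 1: a positive exponent.** Order the classes by $\lambda_u=v^\top\Lambda_uv$, and take an admissible $\eta$. Choose $c_0\in(0,1]$, depending only on the design, so that $e^{c_0C_0|x|^2}$ is integrable under every $\nu_u$. Let $\|h\|\le1$ and $\|m_h\|_p\le\epsilon$. Since $|h_u|\le1$, Lemma A.4(ii) with $\kappa=\Gamma_{2\eta}/2$ gives
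$$|h_u(x)|\le|h_u(x)|^{c_0\eta}\le C\epsilon^{c_0\eta\Gamma_{2\eta}/2}e^{c_0C_0|x|^2}.$$
Integrating and using (2), we obtain
$$\gamma(\ell)\ge c_0\eta\,\Gamma_{2\eta}/4>0. \tag{7}$$
If the $\Lambda_u$ are distinct, a generic $v$ gives distinct $\lambda_u$. This proves (i).

**Step 2: the exponent from below.** Let $K=2$, and take $v$ as in Step 1 of the proof of Theorem 3.1. Then $\lambda_2-\lambda_1=2/\ell_*^2$, so (7) applies to every $\ell>\ell_*$. Define $\theta\ge0$ by
$$\cosh\theta=(\ell/\ell_*)^2,\qquad\text{so that}\qquad\theta\sim2\sqrt{\ell/\ell_*-1}\quad\text{as }\ell\downarrow\ell_* .$$
Take $\eta=\theta^3$, which is admissible for small $\theta$. After translation and scaling, the discs of $\Omega_{2\eta}$ become those of Lemma A.2 with parameter $\theta'$, where $\cosh\theta'=\ell_*^{-2}/(\rho+2\eta)$. In particular, $\theta'\sim\theta$.

The constant $M$ in Lemma A.2(ii) can be chosen independently of $\theta$, by the uniform convergence at infinity noted at the start of Appendix A. So (7) gives
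$$\log\gamma(\ell)\ge-\frac{\pi^2}{2\theta'}+3\log\theta-O(1)=-(1+o(1))\frac{\pi^2}{2\theta}.$$

**Step 3: the exponent from above.** Choose $x$ satisfying (1) at $\ell=\ell_*$. For $\ell\ge\ell_*$, we apply Lemma A.5 to
$$F_b=k_x\,p_1^{1-b}p_2^{\,b},\qquad O=\mathbb D(1/2,r_0),\qquad D_1=\mathbb D(0,r),\qquad D_2=\mathbb D(1,r).$$
Here $r<1/(2\cosh\theta)$, and $r_0<1/2$ is chosen below.

Condition (a) holds because $|F_b|\le\max(p_1,p_2)\le Cp$ for $0\le\operatorname{Re}b\le1$.

For (b), note that $F_b/p_1=k_x(p_2/p_1)^b$ and $F_b/p_2=k_x(p_2/p_1)^{b-1}$. On the respective discs, the Hessian norms are at most $2r/\ell_*^2<\rho$, so (F2) applies.

For (c), take $(\ell,b)$ near $(\ell_*,1/2)$. Then $|F_b/p_j|(x')\le Ce^{\beta|x'|^2}$, where $\beta>0$ can be made arbitrarily small by shrinking the neighborhood. Each $\nu_j$ has Gaussian tails. Hence $T_j$ is holomorphic in $b$ and jointly continuous in $(\ell,b)$ on this neighborhood.

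By (1), $T_1\ne T_2$ at $(\ell_*,1/2)$. We can therefore fix $r_0$ so that, for all $\ell$ near $\ell_*$, the difference $T_2-T_1$ has no zero on a neighborhood of $\overline O$. Condition (c) holds with
$$\mathcal L=\partial_b-\frac{(T_2-T_1)'}{T_2-T_1}.$$

Now fix $\varphi\in(\pi/2,\pi)$ and let $\theta''>\theta$. Choose $r$ so that the two discs can be shrunk to radius $1/(2\cosh\theta'')$, and take $O'=\mathbb D(1/2,r_0/2)$. For small $\theta''$, the translated and rescaled $O'$ contains the box of Lemma A.2(i). That lemma, Lemma A.5 and (2) give
$$\gamma(\ell)\le\frac{2}{\pi\sinh(\pi\varphi/(2\theta''))}.$$
Let $\theta''\downarrow\theta$. At $\ell=\ell_*$, this gives $\gamma(\ell_*)=0$. As $\ell\downarrow\ell_*$, it gives $\limsup\theta\log\gamma(\ell)\le-\pi\varphi/2$.

Finally, let $\varphi\uparrow\pi$. Together with Step 2, we obtain
$$\log\gamma(\ell)\sim-\frac{\pi^2}{2\theta}\sim-\frac{\pi^2}{4\sqrt{\ell/\ell_*-1}}.\qquad∎$$
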